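# Prediction Sets Are the Optimal Summary of Uncertainty for Learning Risk-Averse Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction sets can encode the optimal decisions of a risk-averse agent. So can a bare recommendation, and it has remained unclear whether prediction sets are better than other descriptions of uncertainty. We compare descriptions by what they allow an agent to learn. Several models each report an action together with a summary of uncertainty, one of them is correct, and the agent must decide from data how to act. We settle three questions. (1) *Which summaries suffice?* For a continuous, strictly monotone risk attitude, a summary of the recommended action's payoff suffices exactly when the sure-thing principle holds among payoffs sharing a report. (2) *Whom does one prediction set serve?* Among continuous, monotone, location-scale equivariant attitudes, exactly the mixtures of mean and conditional value at risk. (3) *What is the best summary of a given size?* For every spectral risk attitude, if any continuous $k$-dimensional summary suffices, then $k$ nested prediction sets suffice. For a smooth distortion $g$ with $g''>0$, the least regret attainable with $k$ numbers is $(1+o(1))(\int_0^1\sqrt{g''})^2/(8k^2)$. Nested prediction sets attain it, including the constant. The lower bound applies to every continuous summary of the conditional distribution and every learning algorithm.

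## 1 Introduction

Consider a hospital that receives treatment recommendations from several models. If it cares only about average outcomes, it needs no uncertainty quantification: it can score each model's recommendations on past patients and follow the winner. If it cares about the downside risk of each patient, this procedure fails. A treatment can be safer for every patient and still look riskier in the pooled data, and each patient is observed only once. A correct model must therefore report something about uncertainty before its advice can be recognized as correct. This raises a question:

> *Among all ways of describing uncertainty with $k$ numbers, which one lets a risk-averse agent learn the best decisions?*

Kiyani, Pappas, Roth and Hassani (2025) propose prediction sets as the interface between prediction and risk-averse action. They show that an optimal value-at-risk policy is the max-min response to a set $\{y:u(a,y)\ge t\}$, where $t$ is a conditional quantile of the utility of the chosen action. Passing through such a set thus loses nothing when the distribution is known. That criterion cannot rank interfaces, however, because passing through the optimal action alone also loses nothing.

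We rank a summary by its *irreducible regret*. This is the regret that survives unlimited data when one candidate model reports the optimal action and the summary correctly, and nothing else about the distribution is assumed. Our results are as follows.

1. **Sufficient summaries.** Theorem 2.3 identifies zero irreducible regret with a restricted sure-thing principle. The action alone suffices exactly for expected-utility agents. Adding its value suffices exactly under the betweenness axiom. Adding its whole payoff distribution suffices exactly under quasi-convexity.

2. **The scope of one prediction set.** Theorem 2.5 shows that, among monotone location-scale equivariant attitudes, one prediction set suffices exactly for mixtures of the mean and the conditional value at risk (CVaR).

3. **Optimality among all summaries.** Our main result, Theorem 3.1, concerns spectral risk attitudes, the standard class of mixtures of CVaRs. Whenever some continuous $k$-dimensional summary suffices, $k$ nested prediction sets do. In general, $k+1$ sets come within a factor 4 of every such summary. For smooth, strongly convex distortions, $k$ sets are optimal in the leading constant, and the theorem specifies their coverage levels.

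4. **Finite samples.** Theorem 4.1 attains the upper bound by empirical risk minimization. The estimation error does not depend on the number of actions or labels.

### 1.1 Related Work

**Prediction sets and decisions.** The framework of Kiyani et al. (2025) has been extended to worst-case expected loss (Wang and Dobriban, 2026), action-conditional safety (Zhu et al., 2026) and counterfactual outcomes (Zheng and Jin, 2026). Closest in subject are Farzaneh and Simeone (2026a,b), who find a prediction-set structure in CVaR-optimal policies and study certificates at several reliability levels. These works construct sets for a given objective. We know of no earlier lower bound that compares prediction sets with all other summaries of the same dimension.

**Elicitation.** A statistic that minimizes an expected loss has convex level sets (Gneiting, 2011), and the same condition governs multicalibration (Noarov and Roth, 2023). Finite mixtures of CVaRs are elicitable jointly with their quantiles (Fissler and Ziegel, 2016). Frongillo and Kash (2021) prove lower bounds on the dimension needed to elicit them exactly within regular classes of statistics. That is the closest precursor of Theorem 3.1(ii). Our summaries need not be elicitable or identifiable, our learner is arbitrary and only has to act well, and we determine the error when exactness is impossible. Theorem 2.5 is a counterpart, for learning, of the characterization of CVaR as a Bayes risk by Embrechts et al. (2021).

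**Further related work.** Comparing a correct model with incorrect rivals recalls the comparative testing of experts (Al-Najjar and Weinstein, 2008), where reports are full distributions. Tao, Delage and Xu (2025) contrast pooled and conditional risk in contextual optimization. The objective in Section 4 is that of Rockafellar and Uryasev (2000), and we claim no novelty for it.

Our proofs borrow several ideas. Hiding a mixture in the contexts is the usual device for distribution-free impossibility results (Barber, 2020). Antipodal lower bounds come from the theory of nonlinear widths (DeVore et al., 1989), and signed partitions from Hobby and Rice (1965). Spacing knots by the square root of curvature is classical (McClure and Vitale, 1975). The forecaster in Appendix A.2 follows Noarov et al. (2023).

## 2 Fundamentals of Learning Risk-Averse Decisions

### 2.1 Problem Formulation

An agent sees a context $X$, picks one of $N$ actions, and receives $u(a,Y)\in[0,1]$. Only payoffs matter, so we identify the label with the payoff vector: $Y\in[0,1]^N$ and $u(a,y)=y_a$. We take $\mathcal X=[0,1]$, although the upper bounds hold on any context space. Write $p_x$ for the law of $Y$ given $X=x$, and $p^a$ for the $a$-th marginal of a law $p$.

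Let $\Delta$ be the set of laws on $[0,1]$. It is compact under the Wasserstein-1 distance $W$. A *risk attitude* is a continuous map $\rho:\Delta\to\mathbb R$, with larger values preferred. An action is *optimal* for $p$ if it maximizes $\rho(p^a)$. The regret of a policy $\pi$ is
$$
\operatorname{Reg}_P(\pi)=\mathbb E\Big[\max_a\rho(p_X^a)-\rho\big(p_X^{\pi(X)}\big)\Big].
$$

An $\alpha$-quantile of $U\sim F$ is any $t$ with $\Pr[U<t]\le\alpha\le\Pr[U\le t]$. The mean of the worst $\alpha$ fraction of outcomes is
$$
\operatorname{CVaR}_\alpha(F)=\max_t\big\{t-\alpha^{-1}\mathbb E_F(t-U)_+\big\},\tag{1}
$$
and the maximizers are the $\alpha$-quantiles.

**Definition 2.1.** A *summary* $T$ assigns a nonempty set $T(p,a)$ of correct reports to every $N$, every law $p$ on $[0,1]^N$ and every action $a$. A *model* is a measurable map $h(x)=(a_h(x),t_h(x))$. It is *correct* for $P$ if, almost surely, $a_h(X)$ is optimal for $p_X$ and $t_h(X)\in T(p_X,a_h(X))$.

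A learner knows $\rho$, $T$ and a finite class $\mathcal H$ of models. It sees $n$ i.i.d. pairs $(X_i,Y_i)$ and outputs a policy. It may randomize, and it need not follow any model in $\mathcal H$.

> **Irreducible regret of a summary:**
> $$
> R(T)=\sup_{N,\ \mathcal H}\ \lim_{n\to\infty}\ \inf_{\text{learners}}\ \sup_{P:\ \mathcal H\text{ contains a correct model}}\mathbb E\,\operatorname{Reg}_P(\hat\pi_n).
> $$

The limit exists because a learner can discard data. We call $T$ *sufficient* if $R(T)=0$.

**Example 2.2.** Reporting the risk itself can be insufficient. Let $\rho=\operatorname{CVaR}_\alpha$ with $\alpha\le1/2$. The uniform law and the point mass $\delta_{\alpha/2}$ both have value $\alpha/2$, while their even mixture has value $7\alpha/16$. Suppose that one action pays according to one of these two laws, depending on the context in an irregular way. The other action independently pays according to the mixture. Two models name different actions, and both report the value $\alpha/2$. One model is right at every context, but the pooled data are symmetric in the two actions. Lemma A.1 turns this into the bound $R(T)\ge\alpha/32$.

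### 2.2 A Sure-Thing Principle for Summaries

We first study summaries that describe only the payoff of the recommended action. A *payoff summary* is a family of sets $\Phi_t\subseteq\Delta$ covering $\Delta$. The index $t$ ranges over a compact metric space, and $\{(t,F):F\in\Phi_t\}$ is closed. The report $t$ is correct when $p^a\in\Phi_t$.

We say that $\rho$ obeys the *sure-thing principle relative to $T$* if the following holds for every $t$ and every random pair of laws $(F,G)$ with $F\in\Phi_t$ almost surely:
$$
\rho(G)\le\rho(F)\ \text{a.s., strictly with positive probability}\quad\Longrightarrow\quad\rho(\mathbb EG)<\rho(\mathbb EF).\tag{2}
$$
Here $\mathbb EF$ is the mixture. Thus pooling contexts that share a report never hides the advantage of the better action. We call $\rho$ *monotone* if it respects first-order stochastic dominance, and *strictly monotone* if dominance between distinct laws gives a strict inequality.

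**Theorem 2.3.** *Let $\rho$ be strictly monotone. A payoff summary $T$ is sufficient if and only if (2) holds. In that case, for every $\varepsilon>0$ there is a constant $C=C(\rho,T,\varepsilon)$, independent of $N$, such that $C\log(2|\mathcal H|)$ samples give expected regret at most $\varepsilon$.*

Three classical axioms of choice under risk are special cases.

**Corollary 2.4.** *For strictly monotone $\rho$, the following equivalences hold.*

| Reported with the action | Sufficient if and only if |
|---|---|
| Nothing | $\rho$ is an increasing function of an expected utility |
| Its value $\rho(p^a)$ | $\rho$ is quasi-convex and quasi-concave on $\Delta$ |
| Its payoff law $p^a$ | $\rho$ is quasi-convex on $\Delta$ |

The middle condition is the betweenness axiom (Dekel, 1986).

### 2.3 The Agents Served by One Prediction Set

Let $t$ be an $\alpha$-quantile of $p^a$. The set $\{y:u(a,y)\ge t\}$ has probability at least $1-\alpha$, and $t$ is a utility certificate in the sense of Kiyani et al. (2025). We call the payoff summary that reports such a $t$ the *prediction set at coverage $1-\alpha$*. An attitude is *equivariant* if it commutes with increasing affine changes of the payoff.

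**Theorem 2.5.** *Let $\rho$ be monotone and equivariant, and let $\alpha\in(0,1)$. The prediction set at coverage $1-\alpha$ is sufficient if and only if*
$$
\rho(F)=\lambda\,\mathbb E_FU+(1-\lambda)\operatorname{CVaR}_\alpha(F)\quad\text{for some }\lambda\in[0,1].
$$

A CVaR agent can therefore learn from a correct prediction set, although it cannot always learn from a correct CVaR. For other agents one set is too little, and we next ask how a larger budget should be spent.

## 3 The Optimal Summary

A *spectral* attitude has the form
$$
\rho_g(F)=\int_0^1g\big(\Pr\nolimits_F[U>z]\big)\,dz,
$$
where the distortion $g$ is continuous, convex and nondecreasing, with $g(0)=0$ and $g(1)=1$. These attitudes are equivariant and are exactly the mixtures of CVaRs (Acerbi, 2002). The mean has $g(s)=s$, and $\operatorname{CVaR}_\alpha$ has $g(s)=(s-1+\alpha)_+/\alpha$.

A summary is *$k$-dimensional* if its reports lie in $\mathbb R^k$ and each $T(\cdot,a)$ is single-valued and continuous in total variation on the laws with a density bounded away from zero. Some continuity is needed, since otherwise one real number could encode all of $p$. The definition admits moments, event probabilities, quantiles and continuous learned embeddings. It may involve the joint law of all payoffs, and it may be tailored to $g$.

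Given coverage levels $0<s_1<\dots<s_k<1$, let $Q_{\mathbf s}$ be the summary that reports a $(1-s_j)$-quantile $t_j$ of $p^a$ for each $j$. This is a $k$-dimensional summary, and it describes the nested prediction sets
$$
C_j=\{y:u(a,y)\ge t_j\},\qquad j=1,\dots,k.
$$
Let $g_{\mathbf s}\ge g$ be the piecewise linear interpolant of $g$ at $0,s_1,\dots,s_k,1$, and put
$$
J(\mathbf s)=\|g_{\mathbf s}-g\|_\infty,\qquad J_k=\min_{\mathbf s}J(\mathbf s).
$$
The minimum exists because $J$ is continuous on weakly ordered knots and extra knots never increase it. In particular, $J_k=0$ exactly when $g$ is piecewise linear with at most $k$ kinks. Let $Q_k$ denote $Q_{\mathbf s}$ at minimizing levels.

**Theorem 3.1.** *Let $\rho=\rho_g$ be spectral and $k\ge0$. Then $R(Q_k)\le J_k$, and the following hold.*

*(i) Every $k$-dimensional summary $T$ satisfies $R(T)\ge J_{k+1}/4\ge R(Q_{k+1})/4$.*

*(ii) If some $k$-dimensional summary is sufficient, then $J_k=0$, so $Q_k$ is sufficient.*

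*(iii) Suppose that $g\in C^2[0,1]$ and $g''>0$ on $[0,1]$. Put $\Gamma=\int_0^1\sqrt{g''(s)}\,ds$. Then*
$$
\lim_{k\to\infty}k^2\inf_{T\ k\text{-dimensional}}R(T)\;=\;\lim_{k\to\infty}k^2R(Q_k)\;=\;\frac{\Gamma^2}{8}.
$$
*The same limit is attained by the coverage levels defined by $\int_0^{s_j}\sqrt{g''}=j\Gamma/(k+1)$.*

**Implications.** No continuous redesign of uncertainty quantification improves on nested prediction sets by more than a factor 4 and one extra set. In case (iii), the possible relative improvement tends to zero.

For example, an agent who values a payoff by the expected worse of two independent draws has $g(s)=s^2$. Equally spaced coverage levels give irreducible regret at most $1/(4(k+1)^2)$, and every $k$-dimensional summary leaves at least $(1-o(1))/(4k^2)$. Natural alternatives can be much worse. Reporting the probabilities of exceeding $k$ fixed payoff thresholds leaves regret $\Omega(1/k)$, because two distinct laws of equal value can be hidden inside the widest bin, as in Example 2.2.

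The lower bounds rest on a sphere of payoff laws in which mixing any antipodal pair loses value. A continuous summary must confuse some antipodal pair. To obtain the sharp constant, we arrange such a confusion for all $N$ actions at once, with the same pooled distribution in each case. This uses a Borsuk–Ulam theorem for products of spheres.

## 4 The Algorithm: Nested Set Regression

Since $g_{\mathbf s}$ is convex and nondecreasing, it can be written as
$$
g_{\mathbf s}(s)=b_0s+\sum_{j=1}^kb_j(s-s_j)_+,\qquad b_j\ge0.
$$
Let $L=\sum_{j=0}^k b_j$ be its last slope. This is at most $g'(1)$ when that derivative is finite. Score a model $h$ by
$$
S_h(x,y)=b_0\,u(a_h(x),y)+\sum_{j=1}^kb_j\Big[(1-s_j)\,t_{h,j}(x)-\big(t_{h,j}(x)-u(a_h(x),y)\big)_+\Big],
$$
with the thresholds $t_{h,j}$ clipped to $[0,1]$.

> **Algorithm 1: Nested Set Regression**
>
> **Input:** distortion $g$, coverage levels $\mathbf s$, class $\mathcal H$, samples $(X_i,Y_i)_{i\le n}$.
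>
> Choose $\hat h\in\arg\max_{h\in\mathcal H}\sum_iS_h(X_i,Y_i)$.
>
> **Output:** the policy $a_{\hat h}$ and the sets $\{y:u(a_{\hat h}(x),y)\ge t_{\hat h,j}(x)\}$.

**Theorem 4.1.** *For every distribution $P$,*
$$
\mathbb E\operatorname{Reg}_P(a_{\hat h})\le J(\mathbf s)+L\sqrt{\frac{\log|\mathcal H|}{2n}}+\Big(\mathbb E\max_a\rho_g(p_X^a)-\max_{h\in\mathcal H}\mathbb ES_h\Big).
$$
*The last term is nonpositive whenever $\mathcal H$ contains a model that is correct for the summary $Q_{\mathbf s}$. Hence $R(Q_{\mathbf s})\le J(\mathbf s)$.*

The last term measures misspecification. For an infinite class, the same proof replaces the middle term by the expected uniform deviation of the scores.

## 5 Discussion and Future Work

For a risk-averse agent, uncertainty quantification is what makes a correct recommendation recognizable from data. Under this criterion, nested prediction sets are optimal for spectral attitudes in the senses of Theorem 3.1, and the curvature of the distortion determines which coverage levels to request.

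Two limits of the results should be noted. First, the lower bounds use conditional laws that vary irregularly with the context in ways the summary does not record. Assumptions on the whole conditional law can remove this obstruction.

Second, value at risk itself is discontinuous, so our positive results do not cover it. They do cover the value at risk of the payoff plus arbitrarily small independent Gaussian noise. That attitude is continuous, strictly monotone and satisfies betweenness, so its certificate is sufficient by Corollary 2.4.

It remains open to find the optimal $k$-dimensional summary for nonconvex distortions, such as those of prospect theory. When a strictly monotone attitude is not quasi-convex, Corollary 2.4 shows that a sufficient summary cannot be confined to the payoff of the recommended action.

## Appendix A: Proofs

### A.1 Indistinguishable Distributions

**Lemma A.1.** *Let $\mu_1,\dots,\mu_N$ be distributions over laws on $[0,1]^N$ with a common mixture $\bar p$. Suppose that for each $j$:*

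- *there is a report $t_j$ such that, for $\mu_j$-almost every $p$, action $j$ is optimal and $t_j\in T(p,j)$;*
- *$\mathbb E_{p\sim\mu_j}[\rho(p^j)-\rho(p^a)]\ge\gamma$ for every $a\ne j$.*

*Then $R(T)\ge(1-1/N)\gamma$.*

*Proof.* Let $\mathcal H$ consist of the constant models $(j,t_j)$. Fix $n$ and a learner. Let $q$ be the law of its action at a fresh context when contexts are uniform and labels are drawn from $\bar p$ independently of them. Choose $j$ with $q_j\le1/N$.

Divide $[0,1]$ into $M$ equal cells and give each cell an independent conditional law drawn from $\mu_j$. With uniform contexts, this defines a random distribution $P$ for which $(j,t_j)$ is almost surely correct.

Outside an event of probability at most $(n+1)^2/M$, the $n$ training contexts and the test context occupy distinct cells. Given such contexts, and averaging over $P$, the training labels are i.i.d. from $\bar p$, and the law of the test cell is an independent draw from $\mu_j$. The average regret is therefore at least
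$$
\gamma\big(1-q_j-(n+1)^2/M\big).
$$
Some realization of $P$ has at least this regret. Let $M\to\infty$. ∎

### A.2 Proof of Theorem 2.3

**Step 0: An improvement.** Suppose $(F,G)$ satisfies the premise of (2). Choose $c>0$ such that $E=\{\rho(G)\le\rho(F)-c\}$ has positive probability. On $E$ we have $G\ne\delta_1$. Put $G^+=(1-\tau)G+\tau\delta_1$ on $E$, and $G^+=G$ elsewhere. By uniform continuity, $(F,G^+)$ still satisfies the premise for small $\tau>0$. Strict monotonicity gives
$$
\rho(\mathbb EG^+)>\rho(\mathbb EG).\tag{3}
$$

**Step 1: Necessity.** If (2) fails for $(F,G)$, then $\rho(\mathbb EG^+)>\rho(\mathbb EF)$. Let $\mu_1$ be the distribution of the product law $F\otimes G^+$, and let $\mu_2$ be the point mass at its mixture. Under $\mu_1$, action 1 is optimal with report $t$, and action 2 has positive expected regret. Under $\mu_2$, action 2 is strictly better. Lemma A.1 gives $R(T)>0$.

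**Step 2: A stable form of (2).** Assume (2) and fix $\varepsilon>0$. We claim that some $\delta>0$ has the following property. Let $(F,G,t)$ be random, with $F\in\Phi_t$ and $\rho(G)\le\rho(F)$ almost surely, and with $t$ confined to a set of diameter at most $\delta$. Then
$$
\rho(\mathbb EG)\ge\rho(\mathbb EF)-\delta\quad\Longrightarrow\quad\mathbb E[\rho(F)-\rho(G)]\le\varepsilon.\tag{4}
$$

Otherwise take counterexamples with $\delta\to0$. They take values in a compact metric space, so a subsequence converges in law. In the limit $t$ is constant. The closed conditions $F\in\Phi_t$ and $\rho(G)\le\rho(F)$ persist. By continuity, $\rho(\mathbb EG)\ge\rho(\mathbb EF)$ and $\mathbb E[\rho(F)-\rho(G)]\ge\varepsilon$. This contradicts (2).

**Step 3: The learner.** Choose $r>0$ so that laws within distance $2r$ differ in value by at most $\delta/2$. Partition $\Delta$ into finitely many Borel cells of diameter at most $r$. Partition the report space into finitely many Borel cells of diameter at most $\delta$.

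Fix $\eta>0$, and let $\bar y$ denote $y$ rounded to a finite grid of mesh $\eta$. Let $\mathcal P$ be a finite $\eta$-net, in total variation, of the laws on this grid. Let $\mathcal L$ be a finite $\eta$-net, in supremum norm, of the 1-Lipschitz maps $[0,1]\to[0,1]$.

For $p\in\mathcal P$, fix an optimal action $a(p)$. Let $Z_h(x,p)$ be the triple of cells containing $t_h(x)$, $p^{a_h(x)}$ and $p^{a(p)}$. A *test* consists of a model $h$ and a pair $(\varphi_z,\varphi'_z)\in\mathcal L^2$ for every triple $z$. Writing $z=Z_h(x,p)$, its gain is
$$
\Big(\varphi_z(\bar y_{a_h(x)})-\int\varphi_z\,dp^{a_h(x)}\Big)+\Big(\varphi'_z(\bar y_{a(p)})-\int\varphi'_z\,dp^{a(p)}\Big)\in[-2,2].
$$
There are $B=C'|\mathcal H|$ tests, where $C'$ does not depend on $N$.

Process the samples in order, maintaining exponential weights on the tests. For any law of $\bar y$, the nearest $p\in\mathcal P$ gives every test expected gain at most $2\eta$. By the finite minimax theorem, for each context there is then a random forecast $p\in\mathcal P$ whose expected weighted gain is at most $2\eta$ for every $\bar y$. Use this forecast at each round.

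Exponential weights has regret at most $3\sqrt{n\log B}$ for gains in $[-2,2]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Select a round uniformly at random. At a fresh context, draw $p$ by the rule of that round and play $a(p)$. Each sample is independent of the rule applied to it. Hence every test has expected gain at most $3\eta$ on a fresh pair once $n\ge9\eta^{-2}\log B$.

**Step 4: Its regret.** Let $h$ be correct. Put $Z=Z_h(X,p)$, $F=p_X^{a_h(X)}$ and $G=p_X^{a(p)}$. Let $\hat F=p^{a_h(X)}$ and $\hat G=p^{a(p)}$ be the corresponding forecast laws. Expectations below include all the training randomness.

Choose the best functions in $\mathcal L$ separately for each value of $Z$. Kantorovich duality gives
$$
\mathbb E\Big[W\big(\mathbb E[F|Z],\mathbb E[\hat F|Z]\big)+W\big(\mathbb E[G|Z],\mathbb E[\hat G|Z]\big)\Big]\le3\eta+2\eta+4\eta=9\eta.
$$
The last two terms account for rounding and for the net $\mathcal L$. With probability at least $1-9\eta/r$, both distances are at most $r$.

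Given $Z$, each of $\hat F$ and $\hat G$ lies in one cell, so it is within $r$ of its conditional mean. Also $\rho(\hat G)\ge\rho(\hat F)$, by the choice of $a(p)$. On the event just described, therefore,
$$
\rho(\mathbb E[G|Z])\ge\rho(\mathbb E[F|Z])-\delta.
$$
Applying (4) conditionally on $Z$ bounds the expected regret by $\varepsilon+(9\eta/r)(\max\rho-\min\rho)$. Take $\eta$ small and rescale $\varepsilon$. ∎

### A.3 Proof of Corollary 2.4

*No report.* Here $\Phi_t=\Delta$. Apply (2) to the pair equal to $(F,G)$ with probability $\lambda$ and to $(K,K)$ otherwise. This gives the independence axiom: a strict preference survives mixing both sides with any $K$. A weakly continuous preference on $\Delta$ that satisfies independence is represented by the expectation of a continuous utility (Grandmont, 1972). Conversely, expected utility satisfies (2) by linearity.

*The payoff law.* Here $F$ is constant in (2). If a mixture is strictly better than both of its components, take $F$ to be the mixture and $G$ a random component. This violates (2). Conversely, suppose $\rho$ is quasi-convex. Its sublevel sets are closed and convex, so they contain all mixtures of their members. By (3), $\rho(\mathbb EG)<\rho(\mathbb EG^+)\le\rho(F)$.

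*The value.* Here $\rho(F)$ equals a constant $v$ in (2), and quasi-convexity is necessary as before. Suppose a mixture $M$ is strictly worse than both components. By the intermediate value theorem, we can shorten the segment so that $M$ is a mixture of two laws of equal value $v>\rho(M)$. Taking $F$ to be a random component and $G=M$ violates (2). Conversely, quasi-convexity gives $\rho(\mathbb EG)<v$ as before, and quasi-concavity gives $v\le\rho(\mathbb EF)$. ∎

### A.4 Proof of Theorem 2.5

A mean–CVaR mixture has a piecewise linear distortion whose only possible kink is at $1-\alpha$. Sufficiency follows from Theorem 4.1. For necessity, extend $\rho$ to all bounded laws on $\mathbb R$ by equivariance, which also gives $\rho(\delta_c)=c$.

**Step 1: A weak sure-thing principle.** If $F$ and $F'$ share an $\alpha$-quantile, then
$$
\rho(G)\le\rho(F),\quad\rho(G')\le\rho(F')\quad\Longrightarrow\quad\rho\big(\tfrac12G+\tfrac12G'\big)\le\rho\big(\tfrac12F+\tfrac12F'\big).\tag{5}
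$$
Suppose not. Shift $G$ and $G'$ slightly down, so that the premises become strict and the conclusion still fails. Rescale all four laws into $[0,1]$. Apply Lemma A.1 with $\mu_1$ uniform on $\{F\otimes G,\ F'\otimes G'\}$ and $\mu_2$ the point mass at their mixture. This contradicts sufficiency.

**Step 2: A linear representation.** Let $\Phi$ be the convex set of bounded laws having $0$ as an $\alpha$-quantile. Each member is uniquely of the form $\alpha F^-+(1-\alpha)F^+$, with $F^-$ on $(-\infty,0]$ and $F^+$ on $[0,\infty)$.

Put $\theta=\rho(\alpha\delta_0+(1-\alpha)\delta_1)\in[0,1]$. Equivariance gives
$$
\rho(\alpha\delta_x+(1-\alpha)\delta_y)=(1-\theta)x+\theta y\qquad(x\le y).\tag{6}
$$
In particular, $\rho$ is not constant on $\Phi$.

The theorem of Herstein and Milnor (1953) applies to a complete preorder on a convex set that is continuous along segments and preserves indifference under even mixing with a third element. It gives an affine representation, unique up to increasing affine maps. By (5), these hypotheses hold on $\Phi$. Let $\Lambda$ be such a representation, with $\Lambda(\delta_0)=0$.

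Now $\Lambda$ is a strictly increasing function of $\rho$, and both have an interval as their range on $\Phi$. That function is therefore continuous, so $\Lambda$ is weakly continuous on laws with a common bounded support. It is also affine in $(F^-,F^+)$. Hence $\Lambda(F)=\int\psi\,dF$ for a continuous, nonzero $\psi$ with $\psi(0)=0$.

**Step 3: The form of $\psi$.** Scaling payoffs by $c>0$ preserves $\Phi$ and its ordering. Uniqueness gives $\psi(cz)=A(c)\psi(z)$ with $A(c)>0$. The function $A$ is continuous and multiplicative. Thus $\psi(z)=c_\pm|z|^q$ on the two half-lines, and $q>0$ by continuity at zero.

Suppose $c_-\ne0$; the case $c_+\ne0$ is symmetric. Fix the upper part $\delta_1$. Compare the lower parts $\frac12\delta_{-2}+\frac12\delta_{-4}$ and $\delta_{-m}$, where $m^q=(2^q+4^q)/2$. The resulting laws are indifferent. After a shift by $s\in(-1,1)$, they remain indifferent and remain in $\Phi$. Therefore
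$$
(m-s)^q=\tfrac12(2-s)^q+\tfrac12(4-s)^q.
$$
Differentiating at $0$ gives $m^{q-1}=(2^{q-1}+4^{q-1})/2$. If $q\ne1$, the power means of $2$ and $4$ of orders $q$ and $q-1$ coincide, which is impossible. So $q=1$.

Consequently each $F\in\Phi$ is indifferent to the law obtained by replacing $F^-$ and $F^+$ by point masses at their means. The mean of $F^-$ is $\operatorname{CVaR}_\alpha(F)$. By (6) and translation, every bounded law satisfies
$$
\rho(F)=\lambda\,\mathbb E_FU+(1-\lambda)\operatorname{CVaR}_\alpha(F),\qquad\lambda=\frac{\theta}{1-\alpha}\ge0.
$$

**Step 4: The bound $\lambda\le1$.** Suppose $\lambda>1$. Take $G=\beta\delta_0+(1-\beta)\delta_1$ with $\alpha<\beta<1$. Its CVaR is $0$ and its value is $v=\lambda(1-\beta)$, which lies in $(0,1]$ by monotonicity. The even mixture of $G$ and $\delta_v$ has CVaR equal to $v(\alpha-\beta/2)_+/\alpha<v/2$. Since $1-\lambda<0$, its value exceeds $v$. This contradicts (5) with $G'=F=F'=\delta_v$. ∎

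### A.5 Proof of Theorem 3.1

The bound $R(Q_k)\le J_k$ follows from Theorem 4.1. For the lower bounds we use the following known form of the Borsuk–Ulam theorem (Fadell and Husseini, 1988).

**Lemma A.2.** *Let $f_1,\dots,f_N:(S^d)^N\to\mathbb R^d$ be continuous. Suppose each $f_j$ is odd in its $j$-th argument and even in every other argument. Then the $f_j$ have a common zero.*

*Proof.* The maps form a section of $\bigoplus_j\mathcal E_j^{\oplus d}$ over $(\mathbb{RP}^d)^N$, where $\mathcal E_j$ is the tautological line bundle of the $j$-th factor. The top Stiefel–Whitney class of this bundle is $\prod_jx_j^d$. It is nonzero in the cohomology ring $\mathbb F_2[x_1,\dots,x_N]/(x_1^{d+1},\dots,x_N^{d+1})$. So every section vanishes somewhere. ∎

Summaries are assumed continuous only on laws with densities, so we will smooth our examples. Fix $\tau\in(0,1)$. Given $U\sim F$ and an independent uniform $V$, let $K_\tau F$ be the law that equals that of $(1-\tau)U+\tau V$ with probability $1-\tau$, and that of $V$ otherwise. Then:

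- $K_\tau$ commutes with mixtures, and $K_\tau F$ has density at least $\tau$.
- $\operatorname{TV}(K_\tau F,K_\tau F')\le W(F,F')/\tau$.
- $W(K_\tau F,F)\le2\tau$, so $\omega_\tau:=\sup_F|\rho(K_\tau F)-\rho(F)|\to0$ as $\tau\to0$.

For a continuous family $\xi\mapsto F_\xi\in\Delta$ indexed by a sphere, define the even functions
$$
M_\xi=\tfrac12F_\xi+\tfrac12F_{-\xi},\qquad\operatorname{gap}(\xi)=\tfrac12\rho(F_\xi)+\tfrac12\rho(F_{-\xi})-\rho(M_\xi).
$$

**Lemma A.3.** *Let $(F_\xi)$ be a continuous family indexed by $S^{k+1}$, and let $v\in(0,1)$. Put*
$$
\kappa(\xi)=\min\Big\{\frac{v}{\rho(M_\xi)},\ \frac{1-v}{1-\rho(M_\xi)}\Big\},
$$
*reading division by zero as $+\infty$. Then every $k$-dimensional summary satisfies $R(T)\ge\gamma:=\min_\xi\kappa(\xi)\operatorname{gap}(\xi)$.*

*Proof.* We may assume $\gamma>0$. The function $\kappa$ is continuous, even and at least $\min\{v,1-v\}$. The map
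$$
z\mapsto v+\kappa(\xi)\big(z-\rho(M_\xi)\big)
$$
sends $[0,1]$ into itself and is the same for $\xi$ and $-\xi$. Replace each $F_\xi$ by its image under this map. By equivariance, the new family is continuous and has $\rho(M_\xi)=v$ and $\operatorname{gap}(\xi)\ge\gamma$ everywhere.

Fix $N$, and fix $\tau$ with $2\omega_\tau<\gamma$. For $(\xi^1,\dots,\xi^N)\in(S^{k+1})^N$, let $p_j^\pm$ be the product law whose $j$-th factor is $K_\tau F_{\pm\xi^j}$ and whose $i$-th factor is $K_\tau M_{\xi^i}$ for $i\ne j$. Define
$$
f_j=\Big(T(p_j^+,j)-T(p_j^-,j),\ \ \rho(F_{\xi^j})-\rho(F_{-\xi^j})\Big)\in\mathbb R^{k+1}.
$$
These maps are continuous. Negating $\xi^j$ exchanges $p_j^+$ and $p_j^-$, while negating any other argument leaves both unchanged. Lemma A.2 gives a common zero.

At that zero, $p_j^+$ and $p_j^-$ have the same report $t_j$ for action $j$. Moreover,
$$
\rho(F_{\xi^j})=\rho(F_{-\xi^j})=v+\operatorname{gap}(\xi^j)\ge v+\gamma.
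$$
Under either law, action $j$ therefore beats every other action by at least $\gamma-2\omega_\tau$.

Let $\mu_j$ be uniform on $\{p_j^+,p_j^-\}$. Its mixture is $\bigotimes_iK_\tau M_{\xi^i}$, which does not depend on $j$. Lemma A.1 gives $R(T)\ge(1-1/N)(\gamma-2\omega_\tau)$. Let $\tau\to0$ and $N\to\infty$. ∎

**A sphere of staircases.** Identify $S^{m-1}$ with $\{\xi\in\mathbb R^m:\sum_j|\xi_j|=1\}$, and put $c_j=\sum_{i\le j}|\xi_i|$. Choose a decreasing homeomorphism $w$ of $[0,1]$. Also choose continuous even weights $\ell_j(\xi)\ge0$ that sum to one.

Define the probability intervals $I_j=[w(c_j),w(c_{j-1})]$. Divide the payoff range $[0,1)$ into consecutive half-open intervals of lengths $\ell_1,\dots,\ell_m$. On the $j$-th payoff interval, let $\Pr_{F_\xi}[U>z]$ be the upper endpoint of $I_j$ if $\xi_j>0$, and the lower endpoint otherwise.

This survival function is nonincreasing, so it defines a law $F_\xi$ on $[0,1]$. It varies continuously in $L^1$, because the endpoints of $I_j$ merge when $\xi_j$ changes sign. Thus $F_\xi$ is continuous in $W$. Antipodal points use opposite endpoints, so
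$$
\operatorname{gap}(\xi)=\sum_{j=1}^m\ell_j(\xi)D(I_j),\qquad D([a,b])=\frac{g(a)+g(b)}2-g\Big(\frac{a+b}2\Big).\tag{7}
$$

**Proof of (i).** On an interval, the chord of $g$ minus $g$ is concave and nonnegative. Its midpoint value is therefore at least half its maximum. The intervals $I_j$ partition $[0,1]$ with at most $m-1$ interior knots, so $\max_jD(I_j)\ge J_{m-1}/2$.

Suppose $J_{m-1}>0$ and fix $0<\theta<J_{m-1}/2$. Take $w(z)=1-z$, and take $\ell_j$ proportional to $(D(I_j)-\theta)_+$. By (7),
$$
\operatorname{gap}(\xi)\ge\theta\quad\text{for all }\xi\in S^{m-1}.\tag{8}
$$
Apply Lemma A.3 with $m=k+2$ and $v=1/2$, so that $\kappa\ge1/2$. Letting $\theta\uparrow J_{k+1}/2$ gives $R(T)\ge J_{k+1}/4$. If $J_{k+1}=0$, there is nothing to prove.

**Proof of (ii).** Let $T$ be sufficient. By (i), $J_{k+1}=0$, so $g$ is piecewise linear. Suppose that $J_k>0$.

Let $[s_*,1]$ be the last linear piece of $g$, and put $v_*=g(s_*)<1$. The Bernoulli law with parameter $s$ has value $g(s)$. On the Bernoulli laws with parameter in $[s_*,1]$, the attitude $\rho$ is thus affine and takes every value in $[v_*,1]$.

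Take the family (8) with $m=k+1$, and map its payoff range increasingly and affinely onto $[(1+v_*)/2,\,1]$. Its gap is then at least $\gamma=\theta(1-v_*)/2>0$. Let $G_\xi$ be the Bernoulli law on the last piece with value $\rho(F_\xi)-\gamma/2$. This value lies in $[v_*,1]$, and $G_\xi$ is continuous in $\xi$. By affinity,
$$
\rho\big(\tfrac12G_\xi+\tfrac12G_{-\xi}\big)=\rho(M_\xi)+\operatorname{gap}(\xi)-\gamma/2\ge\rho(M_\xi)+\gamma/2.
$$

Put $p_\xi=K_\tau F_\xi\otimes K_\tau G_\xi$, with $\omega_\tau\le\gamma/8$. The ordinary Borsuk–Ulam theorem gives $\xi\in S^k$ with $T(p_\xi,1)=T(p_{-\xi},1)$. Action 1 is better by at least $\gamma/4$ under each of $p_{\pm\xi}$. Action 2 is better by at least $\gamma/4$ under their even mixture. Lemma A.1 gives $R(T)\ge\gamma/8$, a contradiction.

**Proof of (iii).** Linear interpolation on an interval $I$ has error at most $|I|^2\max_Ig''/8$. The stated levels have mesh tending to zero, and $g''$ is positive and uniformly continuous. Hence they satisfy
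$$
J(\mathbf s)\le(1+o(1))\frac{\Gamma^2}{8(k+1)^2}.
$$
By Theorem 4.1, this bounds both $R(Q_{\mathbf s})$ and $R(Q_k)$.

For the lower bound take $m=k+2$ and $\ell_j=|\xi_j|$. Define $w$ and $v$ by
$$
\int_{w(z)}^1\sqrt{g''}=\Gamma z,\qquad v=\int_0^1g(w(z))\,dz\in(0,1).
$$
By the mean value theorems, there are $\zeta_j,\zeta'_j\in I_j$ with $D(I_j)=g''(\zeta_j)|I_j|^2/8$ and $\Gamma|\xi_j|=\sqrt{g''(\zeta'_j)}\,|I_j|$. Thus (7) becomes
$$
\operatorname{gap}(\xi)=\frac{\Gamma^2}8\sum_{j=1}^m\frac{g''(\zeta_j)}{g''(\zeta'_j)}\,|\xi_j|^3.
$$

As $\max_j|\xi_j|\to0$, these ratios tend to one. The survival function of $M_\xi$ also tends uniformly to $w$, so $\rho(M_\xi)\to v$ and $\kappa(\xi)\to1$. All these convergences are uniform in $m$.

Given $\varepsilon\in(0,1)$, there is therefore a $\delta>0$, independent of $m$, such that $\max_j|\xi_j|\le\delta$ implies
$$
\kappa(\xi)\operatorname{gap}(\xi)\ge(1-\varepsilon)\frac{\Gamma^2}8\sum_j|\xi_j|^3\ge(1-\varepsilon)\frac{\Gamma^2}{8m^2}.
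$$
If instead $\max_j|\xi_j|>\delta$, then
$$
\kappa(\xi)\operatorname{gap}(\xi)\ge\min\{v,1-v\}\cdot\frac{\min g''}{\max g''}\cdot\frac{\Gamma^2\delta^3}8.
$$
This is a positive constant, so it exceeds the previous bound for large $m$.

For all large $k$, Lemma A.3 now gives $R(T)\ge(1-\varepsilon)\Gamma^2/(8(k+2)^2)$ for every $k$-dimensional summary $T$. Since $Q_k$ and $Q_{\mathbf s}$ are such summaries, all the stated limits follow. ∎

### A.6 Proof of Theorem 4.1

The attitude with distortion $g_{\mathbf s}$ is
$$
\rho_{g_{\mathbf s}}(F)=b_0\,\mathbb E_FU+\sum_{j=1}^kb_j(1-s_j)\operatorname{CVaR}_{1-s_j}(F),
$$
and it satisfies $\rho_g\le\rho_{g_{\mathbf s}}\le\rho_g+J(\mathbf s)$. By (1), every model obeys
$$
\mathbb E[S_h\mid X]\le\rho_{g_{\mathbf s}}\big(p_X^{a_h(X)}\big)\le\rho_g\big(p_X^{a_h(X)}\big)+J(\mathbf s).\tag{9}
$$
For a correct model, the first inequality is an equality. Such a model therefore has $\mathbb ES_h\ge\mathbb E\max_a\rho_g(p_X^a)$, which proves the claim about the last term.

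Let $\sigma(h)=\mathbb ES_h$, let $\sigma_n$ be its empirical version, and let $h^\circ$ maximize $\sigma$. Each bracket in $S_h$ lies in $[-s_j,1-s_j]$, so all scores lie in an interval of length $L$. We have $\sigma_n(\hat h)\ge\sigma_n(h^\circ)$ and $\mathbb E\sigma_n(h^\circ)=\sigma(h^\circ)$. Hoeffding's maximal inequality then gives
$$
\sigma(h^\circ)-\mathbb E\sigma(\hat h)\le\mathbb E\max_h\big(\sigma_n(h)-\sigma(h)\big)\le L\sqrt{\frac{\log|\mathcal H|}{2n}}.
$$
Finally, (9) implies $\operatorname{Reg}_P(a_{\hat h})\le\mathbb E\max_a\rho_g(p_X^a)-\sigma(\hat h)+J(\mathbf s)$. Combining the last two bounds completes the proof. ∎
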